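# A limit law for the iteration number of the inertial relaxed algorithm with Armijo-type line search under a parabolic constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Li ran their inertial relaxed algorithm for the multiple-sets split feasibility problem from random starting points and suggested that the iteration number hardly depends on the start. We study this dependence for starting points of size $R\to\infty$, in Euclidean spaces, with a fixed tolerance and no auxiliary constraint set. We assume that the only nontrivial set is a parabolic cylinder, that the inertial parameters converge in $[0,1]$, and that the line search is not borderline at infinity.

For every starting distribution with a density, the iteration number divided by $\sqrt R$ converges in law. For starts behind the vertex of the parabola, the limit contains a nondegenerate random factor that is independent of the rescaled start, and we give all its moments. For the classical subgradient projection method this factor has a Rayleigh distribution. Every ball behind the vertex, dilated by $R$, also contains starts that need order $R$ iterations and starts that need only $O(\log R)$.

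**MSC:** 65K05; 90C25; 37E10; 60F05

**Keywords:** Multiple-sets split feasibility problem; Inertial relaxed algorithm; Armijo-type line search; Iteration number; Limit law

## 1 Introduction

Let $H_1$ and $H_2$ be Euclidean spaces and let $A:H_1\to H_2$ be linear, with adjoint $A^*$. The multiple-sets split feasibility problem of Censor et al. [3] asks for a point $x^*$ with

$$x^*\in\bigcap_i C_i,\qquad Ax^*\in\bigcap_j Q_j. \tag{1.1}$$

Here $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$ are finitely many level sets of convex functions, and $S$ denotes the solution set. Following Fukushima [7] and Yang [16], relaxed algorithms replace these sets at the iterate $x_n$ by

$$C_i^n=\{x: c_i(x_n)+\langle\xi_i^n,x-x_n\rangle\le0\},\qquad Q_j^n=\{y: q_j(Ax_n)+\langle\zeta_j^n,y-Ax_n\rangle\le0\},$$

where $\xi_i^n\in\partial c_i(x_n)$ and $\zeta_j^n\in\partial q_j(Ax_n)$. They then take gradient steps for

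$$f_n(x)=\frac12\sum_i l_i\operatorname{dist}(x,C_i^n)^2+\frac12\sum_j\lambda_j\operatorname{dist}(Ax,Q_j^n)^2, \tag{1.2}$$

with positive weights $l_i,\lambda_j$. Shehu and Gibali [15] added an alternated inertial step to this scheme for one pair of sets. Chen and Li [4] treated (1.1) with alternated inertia and an Armijo-type line search. Their iteration number is

$$N=\min\{n\ge1:E_n<\varepsilon\},\qquad E_n=\frac12\sum_i\operatorname{dist}(x_n,C_i^n)^2+\frac12\sum_j\operatorname{dist}(Ax_n,Q_j^n)^2. \tag{1.3}$$

The test problem in [4, Sect. 4] consists of two ellipsoids and two parabolic cylinders. Chen and Li drew $x_1=RX$, with $X$ uniform on the unit cube and $R=10,50,100$. They found the counts stable and speculated that the starting points matter little. This suggests a question: *what is the distribution of $N$ when $R$ is large?*

For their test problem an ellipsoid forces $N=O(\log R)$ (Proposition 3.1). Either parabolic cylinder on its own behaves very differently. In suitable coordinates such a constraint reads $a+b^2/2\le0$. Let $\bar a$ be the linear part of the coordinate $a$, so that "behind the vertex" means $\bar a>0$. Under the assumptions listed in the abstract, Theorem 3.1 gives

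$$\frac N{\sqrt R}\ \Longrightarrow\ \sqrt{2(1+\beta_1)\,\bar a(X)_+}\;I, \tag{1.4}$$

where $\beta_1$ is the first inertial parameter and $I$ is a nondegenerate random variable independent of $X$. So the algorithm is deterministic, but knowing the start to any fixed relative accuracy does not determine $N$ even to leading order. For the subgradient projection method of Polyak [13], $I^2/\pi$ is a standard exponential variable (Corollary 3.1). Theorem 3.2 shows that starts with $N\asymp R$ and with $N=O(\log R)$ occur in every dilated ball behind the vertex.

The mechanism is as follows. For large $a$, the algorithm acts like a damped Newton method for the equation $b^2+2a=0$, which has no real root. The ratio $b/\sqrt{2a}$ moves chaotically with the Cauchy law as invariant measure, and the inertial step preserves this law. About once in $\sqrt a$ steps, $b$ falls in a bounded interval, and then $a$ loses a positive fraction of its value.

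The usual analysis by Fejér monotonicity and bounded regularity [1] gives only upper bounds for $N$. The closest work that we know is by Orabona and D'Orazio [11]. They show that the Polyak step for $b^2/2+a$, with $a>0$ *fixed*, is unstable and almost never converges to the minimizer. He et al. [9] show that certain worst-case orbits of the Polyak step are unstable under rounding. Rescaling an algorithm into an ergodic dynamical system is an idea of Pronzato, Wynn and Zhigljavsky [14]. Limit laws for halting times are known for random data of growing dimension [6]. We know of no earlier limit law for the iteration number of a relaxed projection method.

Limits of the form (1.4) were obtained by Haas and Miermont [8] for absorption times of nonincreasing Markov chains. Jump processes also arise from deterministic fast–slow systems with an autonomous fast variable [5]. Neither result applies here, because $a$ is not a Markov chain and it feeds back singularly into the motion of $b$. We use instead that $\exp(-\kappa N/\sqrt R)$ is almost invariant under the iteration. The principle that almost invariant functions do not see the initial density comes from ergodic theory [17], and we need a quantitative form of it.

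Section 2 collects the tools. Section 3 states the algorithm and proves the results. Section 4 applies them to the test problem of [4], and Sect. 5 concludes.

## 2 Preliminaries

The letter $C$ denotes positive constants that may change from line to line. A function written in given coordinates is identified with the measure having that density in those coordinates. We write $\Theta_*g$ for the image of this measure under a map $\Theta$, and $\|\cdot\|_{TV}$ for the total variation norm.

A subordinator $(\xi_\tau)_{\tau\ge0}$ is a nondecreasing Lévy process. Its Laplace exponent $\Lambda$ is defined by $\mathbb Ee^{-s\xi_\tau}=e^{-\tau\Lambda(s)}$.

**Lemma 2.1** (Carmona, Petit and Yor; see [2, Theorem 2]) *For a nonzero subordinator, $I=\int_0^\infty e^{-\xi_\tau}d\tau$ satisfies*

$$\mathbb EI^j=\frac{j!}{\Lambda(1)\cdots\Lambda(j)},\qquad j\ge1, \tag{2.1}$$

*and these moments determine its law.*

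The next lemma is a simple case of memory loss for expanding maps [12].

**Lemma 2.2** *Let $F_1,F_2,\dots$ be $C^2$ maps of $\mathbb R/\mathbb Z$ that preserve Lebesgue measure, with $1+B^{-1}\le F_j'\le B$ and $|F_j''|\le B$. There are $C>0$ and $\vartheta<1$, depending only on $B$, such that every $g\in C^1$ of mean zero satisfies*

$$\|(F_j\circ\dots\circ F_1)_*g\|_{C^1}\le C\vartheta^j\|g\|_{C^1}.$$

*Proof* The value $F_*g(\theta)$ is an average of $g$ over $F^{-1}(\theta)$, with weights $1/F'$. Hence

$$\|F_*g\|_\infty\le\|g\|_\infty,\qquad \|(F_*g)'\|_\infty\le(1+B^{-1})^{-1}\|g'\|_\infty+B\|g\|_\infty.$$

Put $B'=2B(B+1)$ and use the norm $\max\{\|g\|_\infty,\|g'\|_\infty/B'\}$. Let $g$ have norm one, fix $j$ with $(1+B^{-1})^j\ge4B'$, and let $g_j$ be the $j$th image of $g$. Then $\|g_j'\|_\infty/B'\le3/4$.

Since $g$ has a zero, $|g|\le1/2$ on an arc of length $1/B'$. The $j$th image of this arc covers the circle, so $\|g_j\|_\infty\le1-B^{-j}/2$. Thus each block of $j$ maps is a uniform contraction. □

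**Lemma 2.3** *Let $V$ be a bounded open box in $\mathbb R$ or $\mathbb R^2$. Let $\Theta_0$ be a diffeomorphism of $V$ onto its image, with the derivatives of $\Theta_0$ and $\Theta_0^{-1}$ of orders one to three bounded by $B$. Let $m\in\{1,2\}$, and let $g\in C^m$ be supported in $V$ at distance at least $1/B$ from $\partial V$. If $\|\Theta-\Theta_0\|_{C^m}\le\eta$ and $\eta$ is small in terms of $B$, then*

$$\|\Theta_*g-(\Theta_0)_*g\|_{C^{m-1}}\le C(B)\,\eta\,\|g\|_{C^m}.$$

*Proof* Passing to $\Theta_0^{-1}\circ\Theta$ on a slightly smaller box, we may assume that $\Theta_0$ is the identity. Then $\Theta$ is injective, its image contains the support of $g$, and $\Theta_*g=(g/\det D\Theta)\circ\Theta^{-1}$. The mean value theorem gives the bound. □

**Lemma 2.4** *Let $P$ be a polynomial of degree at most $m$ with a coefficient of modulus at least $\delta$. If $K\ge1$, $|h|\le K$, and $h$ is at distance at least $1/K$ from every complex root of $P$, then $|P(h)|\ge\delta(3K^2)^{-m}$.*

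*Proof* Write $P(h)=p_0\prod_i(h-z_i)$. Then $\delta\le|p_0|\prod_i(1+|z_i|)$, and $1+|z_i|\le1+K+|h-z_i|\le3K^2|h-z_i|$. □

## 3 The algorithm and the analysis of its iteration number

We take the auxiliary set $\Omega$ of [4] to be the whole space.

**Algorithm 3.1** ([4])

*Step* 1: Fix $\gamma>0$, $l,\mu\in(0,1)$, parameters $\beta_n\ge0$ and points $x_0,x_1\in H_1$. Let $n=1$.

*Step* 2: Put $y_n=x_n$ for even $n$, and $y_n=x_n+\beta_n(x_n-x_{n-1})$ for odd $n$.

*Step* 3: Put $z_n=y_n-\tau_n\nabla f_n(y_n)$, where $\tau_n$ is the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which

$$\tau_n\|\nabla f_n(y_n)-\nabla f_n(z_n)\|\le\mu\|y_n-z_n\|.$$

*Step* 4: Put $x_{n+1}=y_n-\tau_n\nabla f_n(z_n)$, increase $n$ by one and return to Step 2.

Throughout, the problem, the parameters, the tolerance $\varepsilon>0$ and the point $x_0$ are fixed, and constants may depend on them. We call the problem *parabolic* if there is one set on each side and one of the following holds.

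**(P1)** $q_1\equiv-1$ and $c_1(x)=\langle e,x\rangle^2+\langle e',x\rangle+\text{const}$, with $e,e'$ linearly independent.

**(P2)** $c_1\equiv-1$ and $q_1(y)=\langle e,y\rangle^2+\langle e',y\rangle+\text{const}$, with $A^*e,A^*e'$ linearly independent. Moreover, $\gamma l^m\lambda_1\|A^*e\|^2\ne\mu\|e\|^2$ for all integers $m\ge0$.

The last condition says that the line search is not borderline at infinity.

Completing the square gives affine functions $a,b$ on $H_1$, with orthogonal gradients of equal length, such that $c_1$ in case (P1), or $q_1\circ A$ in case (P2), is a positive multiple of

$$c=a+\tfrac12b^2.$$

Let $\bar a,\bar b$ be their linear parts. The remaining coordinates affect neither $E_n$ nor the evolution of $(a,b)$. We therefore write $x_n=(a_n,b_n)$ and $S=\{c\le0\}\subset\mathbb R^2$.

**Lemma 3.1** *Suppose that the problem is parabolic, $\beta_n\in[0,1]$ and $\beta_n\to\beta_\infty$. Then Algorithm 3.1 takes the form*

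$$x_{n+1}=y_n-\nu(b_n)\frac{(\ell_n)_+}{1+b_n^2}\,(1,b_n),\qquad \ell_n=c(x_n)+\langle\nabla c(x_n),y_n-x_n\rangle, \tag{3.1}$$

*and the following hold.*

**(A1)** *$\inf\nu>0$. The line is a finite union of intervals, on each of which $\nu$ agrees with a rational function bounded on $\mathbb R$. The same rational function is used near $+\infty$ and near $-\infty$.*

**(A2)** *$\beta_n\in[0,\bar\beta]$ and $\beta_n\to\beta_\infty$, where $(1+\bar\beta)\sup\nu\le1$.*

**(A3)** *$C^{-1}E_n\le c(x_n)_+^2/(1+b_n^2)\le CE_n$.*

*Proof* Let $\mathcal H_n\subset H_1$ be the half-space on which the linearization of $c$ at $x_n$ is nonpositive. Then $f_n=\frac12\omega(b_n)\operatorname{dist}(\cdot,\mathcal H_n)^2$. In case (P1), $\omega\equiv l_1$. In case (P2),

$$\omega=\lambda_1\frac{\|A^*\zeta\|^2}{\|\zeta\|^2},\qquad \zeta=2\langle A^*e,x_n\rangle e+e'.$$

This is a quotient of positive quadratic polynomials in $b_n$, with limit $\lambda_1\|A^*e\|^2/\|e\|^2$ at infinity. So $\omega$ lies between positive constants, which gives (A3).

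If $y_n\in\mathcal H_n$, then $x_{n+1}=y_n$. Otherwise put $s=\tau\omega(b_n)$ for a trial step $\tau$. Then $\nabla f_n(z_n)=(1-s)_+\nabla f_n(y_n)$, so the test reads $\min\{s,1\}\le\mu$, that is, $s\le\mu$. Hence (3.1) holds with $\nu=s(1-s)$, where $s=s(b)$ is the largest number $\gamma l^m\omega(b)$ not exceeding $\mu$.

Only finitely many $m$ occur, and $m$ is constant for large $|b|$. This gives (A1). Since $\nu\le1/4$, (A2) holds with $\bar\beta=1$. □

Until the end of the proof of Theorem 3.2 we use only (3.1) and (A1)–(A3). These also cover the *subgradient projection method* $x_{n+1}=P_{C_1^n}x_n$ in case (P1), for which $\nu\equiv1$ and $\beta_n\equiv0$.

Let $\Phi^\beta$ be the map $x_{2k}\mapsto x_{2k+2}$ when $\beta_{2k+1}=\beta$. We call these two steps a *cycle*. For $x=(a,b)$ with $c(x)\ge0$, put

$$t=\frac{\nu(b)c(x)}{1+b^2},\qquad b'=(1-t)b,\qquad y=x-(1+\beta)t\,(1,b).$$

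At the intermediate point $x-t(1,b)$, the function $c$ equals $(1-\nu(b))c(x)+t^2b^2/2$. Also $t(1+bb')=\nu(b)c(x)-t^2b^2$. Hence the linearized value in the odd step is

$$\ell=\bigl(1-(1+\beta)\nu(b)\bigr)c(x)+\bigl(\tfrac12+\beta\bigr)t^2b^2\ge0, \tag{3.2}$$

and

$$\Phi^\beta(x)=(a'',b'')=y-t'(1,b'),\qquad t'=\frac{\nu(b')\,\ell}{1+b'^2}. \tag{3.3}$$

Set $\beta_n=\beta_\infty$ for $n\le0$. For any object depending on $\beta$, a subscript $k\in\mathbb Z$ means $\beta=\beta_{2k+1}$. Let $M_k(x)$ be the number of cycles $\Phi_k,\Phi_{k+1},\dots$ needed to bring $x$ into $\{a\le1\}$.

**Lemma 3.2** *We have $M_k(a,b)\le Ca_+$ and $|N-2M_1(x_2)|\le C\log(2+\|x_1\|)$.*

*Proof* The sequence $a_2,a_3,\dots$ is nonincreasing, and $t\ge\frac12\inf\nu$ when $a\ge1/2$. This proves the first bound. If $E_n<\varepsilon$, then (A3) gives $a_n\le C\sqrt{1+b_n^2}-b_n^2/2\le C$. Hence $2M_1(x_2)\le N+C$.

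By (A2), the passages $x_{2k}\mapsto y_{2k+1}\mapsto x_{2k+2}$ are relaxed projections, with parameters in $[\inf\nu,1]$, onto half-spaces containing $S$. Therefore

$$\operatorname{dist}(x_{2k+2},S)^2\le\operatorname{dist}(x_{2k},S)^2-(\inf\nu)\frac{c(x_{2k})_+^2}{1+b_{2k}^2}.$$

On $\{a\le1,\ c>0\}$ we have $\operatorname{dist}(x,S)\le Cc(x)/\sqrt{1+b^2}$, as three cases show:

- If $|b|\le1$, the distance is at most $c(x)$.
- If $|b|\ge1$ and $a\le0$, it is at most $|b|-\sqrt{-2a}\le2c(x)/|b|$.
- If $|b|\ge1$ and $0\le a\le1$, it is at most $\|x\|\le2|b|\le4c(x)/|b|$.

So after $M_1(x_2)$ cycles the distance to $S$ decreases geometrically, from a value at most $\|x_2\|\le C(1+\|x_1\|)$. Since $E_n\le C\operatorname{dist}(x_n,S)^2$, the upper bound for $N$ follows. □

On $\{a>0\}$ we use the coordinates

$$\rho=\sqrt{2a},\qquad\sigma=\log\rho,\qquad u=b/\rho,\qquad\theta=\tfrac1\pi\arctan u\in\mathbb R/\mathbb Z,\qquad v=\log|u|.$$

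Thus $u$ ranges over the circle $\mathbb R\cup\{\infty\}$, and $d\theta$ is the standard Cauchy law. The pair $(v,\sigma)$ is used separately on $u>0$ and on $u<0$. Double primes denote the coordinates of $\Phi(x)$.

By (A1), $\tilde\nu(s)=\nu(1/s)/(1+s^2)$ is analytic near $s=0$. Put $\nu_\infty=\tilde\nu(0)$. With $u_1=(1-t)u$ and $u_2=(1-(1+\beta)t)u$, the cycle becomes

$$\begin{aligned}
t&=\frac{1+u^2}{2u^2}\,\tilde\nu\Bigl(\frac1{\rho u}\Bigr),&
t'&=\frac1{u_1^2}\,\tilde\nu\Bigl(\frac1{\rho u_1}\Bigr)\Bigl(\frac{1-u_1^2}2+u_1u_2-\frac{(1+\beta)t}{\rho^2}\Bigr),\\
\frac{b''}\rho&=u_2-t'u_1,&
e^{2(\sigma''-\sigma)}&=1-\frac{2(1+\beta)t+2t'}{\rho^2}.
\end{aligned} \tag{3.4}$$

Setting $1/\rho=0$ gives $\sigma''=\sigma$ and $u''=F^\beta(u)$, where

$$F^\beta=(1-\nu_\infty)\,T_{(1+\beta)\nu_\infty}+\nu_\infty\,T_1\circ T_{\nu_\infty},\qquad T_s(u)=\Bigl(1-\frac s2\Bigr)u-\frac s{2u}. \tag{3.5}$$

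We also write $F$ for the map $(u,\sigma)\mapsto(F(u),\sigma)$.

**Lemma 3.3** *The finite poles of $F^\beta$ are simple and form the set $Z=\{0,\pm u_*\}$, where $u_*^2=\nu_\infty/(2-\nu_\infty)$. At infinity, $F^\beta(u)\sim\alpha u$ with $1/4\le\alpha\le1-\nu_\infty/2$. In the coordinate $\theta$, the maps $F^\beta$, $0\le\beta\le\bar\beta$, satisfy the hypotheses of Lemma 2.2 with a common $B$.*

*Proof* For $0<s\le1$, the real rational function $T_s$ maps the upper half-plane into itself and fixes $i$. Compositions and convex combinations keep both properties. The real poles of such functions are simple with negative residues, so they cannot cancel. The first two statements now follow from (3.5).

The Cayley transform turns $F^\beta$ into $\zeta\mapsto\zeta\mathcal B(\zeta)$, where $\mathcal B$ is a Blaschke product of degree three. This map preserves Lebesgue measure on the unit circle by the mean value property (cf. Letac [10]). Its angular derivative is $1+|\mathcal B'|>1$. Compactness of $[0,\bar\beta]$ gives uniform bounds. □

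We next compare $\Phi$ with $F$. Fix a large constant $K_0$ and small constants $\delta_0,\epsilon_0>0$. Let $r$ be large, $|\sigma-\log r|\le3$ and $K_0\le K\le r^{\epsilon_0}$. Exponents $C$ in $K^C$ do not depend on $K$ or $r$.

**Lemma 3.4** *The following estimates hold uniformly in $\beta\in[0,\bar\beta]$, together with their derivatives up to order two in the stated variables.*

(a) *At a fixed distance from $Z$, $t$ and $t'$ are bounded. In the variables $(\theta,\sigma)$,*
$$\Phi=F+O(1/r),\qquad \sigma''=\sigma+O(r^{-2}).$$

(b) *For large $|u|$, $\Phi$ preserves the sign of $u$. In the variables $(v,\sigma)$,*
$$v''=v+\log\alpha+O(1/|u|+1/r).$$

(c) *Let $z\in Z$, $K_0/r\le\delta\le\delta_0$, $\delta/4\le|u-z|\le4\delta$ and $\eta=1/(r\delta)$. In the variables $(\log|u-z|,\sigma)$,*
$$u''=F(u)(1+O(\eta)),\qquad\sigma''=\sigma+O(\eta^2).$$

(d) *Let $z\in Z$ and $|u-z|\le4K/r$. Put $(h,\nu_z,m_z)=(b,(1+\beta)\nu,1)$ if $z=0$, and $(h,\nu_z,m_z)=(b',\nu,\frac12)$ otherwise. Then $(h,\sigma)$ are coordinates, $1+|h|\asymp1+r|u-z|$, and*
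$$\rho\,\frac{\partial\theta}{\partial h}=\frac{m_z}\pi+O(K/r).$$
*For $|h|\ge1/K$, inside each interval of* (A1), *in the variables $(h,\sigma)$,*
$$\frac{\Phi(x)}a=\Psi(h)+O(K^C/r),\qquad\Psi(h)=\Bigl(1-\frac{\nu_z(h)}{1+h^2},\ -k_z\frac{h\,\nu_z(h)}{1+h^2}\Bigr), \tag{3.6}$$
*where $k_z\in[C^{-1},1]$ does not depend on $h$ or $\sigma$.*

*Proof* (a), (b). Near a finite point outside $Z$, all quantities in (3.4) are analytic in $(u,1/\rho)$. Near $u=\infty$, the quantities $t$, $u_1/u$, $u_2/u$, $t'$ and $u''/u$ are analytic in $(1/u,1/\rho)$, and $u''/u=\alpha$ at the origin.

(c). A superscript $0$ denotes the value at $1/\rho=0$.

If $z=0$, then $t,u_1,u_2$ equal $t^0,u_1^0,u_2^0$ times $1+O(\eta)$, with $t^0\asymp\delta^{-2}$ and $|u_1^0|\asymp|u_2^0|\asymp1/\delta$. Hence $t'=t'^0+O(\eta)=O(1)$.

If $z=\pm u_*$, then $t,u_1,u_2$ differ from $t^0,u_1^0,u_2^0$ by $O(1/r)$, and $|u_1^0|\asymp\delta$. Hence $u_1=u_1^0(1+O(\eta))$ and $t'=t'^0(1+O(\eta))$, with $t'^0\asymp\delta^{-2}$.

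In both cases $b''/\rho=F(u)+O(\eta/\delta)$ with $|F(u)|\asymp1/\delta$, and $t/\rho^2$ and $t'/\rho^2$ are $O(\eta^2)$. Differentiation in the stated variables preserves these orders.

(d). Let $z=\pm u_*$. The function $u_1$ is analytic in $(u,1/\rho)$ and vanishes at $(z,0)$, where $\partial_uu_1=2-\nu_\infty$. So $u$ is an analytic function of $(u_1,1/\rho)=(h/\rho,1/\rho)$. Since $(2-\nu_\infty)(1+u_*^2)=2$, the statements about $h$ and $\partial\theta/\partial h$ follow. Moreover, $y/a=(1,0)+O(1/r)$ and

$$\ell=a-(1+\beta)t+h\rho u_2-h^2/2=a\bigl(1+O(K/r)\bigr).$$

Thus (3.3) gives (3.6) with $k_z=1$.

Let $z=0$. Then $u=h/\rho$ and $t/a=\nu(h)(1+h^2/\rho^2)/(1+h^2)$. For $|h|\ge1/K$, the quantities $1/t$, $1/b'$ and $c(x)/b'^2$ are $O(K^C/r^2)$. By (3.2), $t'=(\frac12+\beta)\nu_\infty+O(K^C/r^2)$. This gives (3.6) with $k_0=1-\nu_\infty(\frac12+\beta)/(1+\beta)$. □

Choose a smooth partition of unity on the circle with three kinds of pieces.

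- *Outer pieces*: boundedly many, supported in short arcs at a fixed distance from $Z$.
- *Dyadic pieces*: $O(\log r)$ of them, supported in $\delta/2\le\pm(u-z)\le2\delta$ for dyadic $\delta\in[K/r,\delta_0]$, with bounded derivatives in $\log|u-z|$.
- *Core pieces* $\chi_z$, $z\in Z$: equal to one for $|u-z|\le K/(2r)$ and to zero for $|u-z|\ge2K/r$, with $\chi_z'=O(r/K)$.

On a dyadic piece, $\log|F(u)|=-\log|u-z|+\text{const}+O(\delta)$. So Lemma 2.3 applies there uniformly, from the coordinates $(\log|u-z|,\sigma)$ to $(v,\sigma)$.

Let $g(\theta,\sigma)$ be supported in $|\sigma-\log r|\le2$ with $\|g\|_{C^1}\le1$, and take $K=K_0$. In $\|\Phi_*g-F_*g\|_{TV}$, each outer piece contributes $O(1/r)$ and each dyadic piece $O(\delta\eta)=O(1/r)$. The cores have mass $O(1/r)$. Hence

$$\|\Phi_*g-F_*g\|_{TV}\le Cr^{-1}\log r. \tag{3.7}$$

Fix $\kappa>0$. For $L\ge1$ define

$$w_k=e^{-2\kappa M_k/L},\qquad W_k(\sigma)=\int w_k(\theta,\sigma)\,d\theta,\qquad D_k=w_k-W_k.$$

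On $\{a\le0\}$ we put $W_k=1$ and $D_k=0$. Then $0\le w_k\le1$ and

$$w_k=e^{-2\kappa/L}\,w_{k+1}\circ\Phi_k\qquad\text{on }\{a>1\}. \tag{3.8}$$

The constants in the next two lemmas do not depend on $k$ or $L$.

**Lemma 3.5** *Let $r$ be large, and let $g$ be supported in $|\sigma-\log r|\le2$.*

(i) *If $g=g(\theta,\sigma)$, then $\bigl|\iint D_kg\,d\theta\,d\sigma\bigr|\le Cr^{-1}(\log r)^2\|g\|_{C^1}$.*

(ii) *If $g=g(v,\sigma)$ is supported in $|v-v_0|\le2$ with $0\le v_0\le3\log r$, then $\bigl|\iint D_kg\,dv\,d\sigma\bigr|\le Cr^{-1/4}\|g\|_{C^1}$.*

*Proof* Assume $\|g\|_{C^1}=1$.

(i). Put $g_0=g-\int g\,d\theta$ and $g_{j+1}=(F_{k+j})_*g_j$. The integral in question equals $\iint w_kg_0$. Since $\partial_\sigma$ commutes with $F_*$, Lemma 2.2 gives $\|g_j\|_{C^1}\le C$ and $\|g_j\|_\infty\le C\vartheta^j$. By (3.7) and (3.8),

$$\Bigl|\iint w_kg_0\Bigr|\le C\vartheta^j+Cjr^{-1}\log r.$$

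Take $j$ to be a large multiple of $\log r$.

(ii). Let $g_j$ be the translate of $g$ in $v$ by $\log\alpha_k+\dots+\log\alpha_{k+j-1}$. Let $m=O(\log r)$ be the first $j\ge0$ for which the translated centre is at most $\frac13\log r$. For $j<m$, Lemmas 2.3 and 3.4(a),(b) give

$$\|(\Phi_{k+j})_*g_j-g_{j+1}\|_{TV}\le Cr^{-1/3}.$$

Put $\bar g(\sigma)=\int g\,dv$, so that

$$\iint D_{k+j}\,g_j\,dv\,d\sigma=\iint w_{k+j}\,g_j\,dv\,d\sigma-\iint w_{k+j}\,\bar g\,d\theta\,d\sigma.$$

The measure $\bar g\,d\theta\,d\sigma$ is invariant under every $F^\beta$. So (3.7) and (3.8) yield

$$\iint D_kg\,dv\,d\sigma=e^{-2\kappa m/L}\iint D_{k+m}\,g_m\,dv\,d\sigma+O(r^{-1/3}\log r).$$

On the support of $g_m$ we have $C^{-1}\le|u|\le Cr^{1/3}$. Hence the density of $g_m\,dv\,d\sigma$ in $(\theta,\sigma)$ has $C^1$ norm $O(r^{2/3})$, and (i) finishes the proof. □

Define

$$J^\beta(h)=-\frac12\log\Bigl(1-\frac{(1+\beta)\nu(h)}{1+h^2}\Bigr),$$

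$$\mathcal G^\beta p(\sigma)=\frac1{2\pi}\int_{\mathbb R}\bigl[p(\sigma+J^\beta(h))+p(\sigma+J^0(h))-2p(\sigma)\bigr]dh. \tag{3.9}$$

We have $0<J^\beta\le\frac12\log(1+h^{-2})$, and this bound is integrable. Consequently:

- $\|\mathcal G^\beta p\|_\infty\le C\|p'\|_\infty$ and $\|\mathcal G^\beta p\|_1\le C\|p'\|_1$.
- If $p'\in L^1$, then $\mathcal G^\beta p$ depends continuously on $\beta$ in $L^1$.
- If $p$ has compact support, then $\int\mathcal G^\beta p=0$.

The operator $\mathcal G=\mathcal G^{\beta_\infty}$ generates a subordinator $\xi$ with Laplace exponent

$$\Lambda(s)=\frac1{2\pi}\int_{\mathbb R}\Bigl[2-\Bigl(1-\frac{(1+\beta_\infty)\nu(h)}{1+h^2}\Bigr)^{s/2}-\Bigl(1-\frac{\nu(h)}{1+h^2}\Bigr)^{s/2}\Bigr]dh. \tag{3.10}$$

Note that $\Lambda(s)\to\infty$ as $s\to\infty$. Let $I$ be the variable of Lemma 2.1 for this subordinator. It is nondegenerate, because $\mathbb EI^2/(\mathbb EI)^2=2\Lambda(1)/\Lambda(2)>1$ by strict concavity of $\Lambda$.

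**Lemma 3.6** *There is $\epsilon>0$ such that, for large $\sigma_1$ and every $p\in C_c^2(\mathbb R)$ supported in $[\sigma_1,\infty)$,*

$$\int e^\sigma p\,\bigl(e^{2\kappa/L}W_k-W_{k+1}\bigr)d\sigma=2\int W_{k+1}\,\mathcal G_kp\,d\sigma+O\bigl(e^{-\epsilon\sigma_1}\|p\|_{C^2}\bigr). \tag{3.11}$$

*Proof* By a partition of unity in $\sigma$, it suffices to obtain the error $O(r^{-\epsilon})$ when $p$ is supported in $|\sigma-\log r|\le1$ and $\|p\|_{C^2}\le1$.

Write $\Phi,F,W,D$ for $\Phi_k,F_k,W_{k+1},D_{k+1}$. Since $\int D\circ F\,d\theta=0$, (3.8) shows that the left side of (3.11) equals $\Sigma_1+\Sigma_2$, where

$$\Sigma_1=\iint\rho p\,(D\circ\Phi-D\circ F)\,d\theta\,d\sigma,\qquad\Sigma_2=\iint\rho p\,\bigl(W(\sigma'')-W(\sigma)\bigr)d\theta\,d\sigma.$$

We use the partition of the circle with $K=r^\epsilon$, where $\epsilon$ is small.

*The term $\Sigma_1$ outside the cores.* For an outer piece $\chi$, Lemmas 2.3 and 3.4(a) show that $(\Phi_*-F_*)(\chi\rho p)$ has $C^1$ norm $O(1)$ in $(\theta,\sigma)$. For a dyadic piece, Lemma 3.4(c) gives $C^1$ norm $O(r\delta\eta)=O(1)$ in $(v,\sigma)$, with $v_0=-\log\delta+O(1)$. By Lemma 3.5, these pieces contribute $O(r^{-1/4}\log r)$ in total.

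*The term $D\circ F$ on a core.* Continue the dyadic decomposition down to $\delta\asymp1/(Kr)$. What remains of $\chi_z\rho p$ has mass $O(1/K)$. The image under $F$ of each new piece has $C^1$ norm $O(K)$ in $(v,\sigma)$. By Lemma 3.5(ii), the contribution is $O(1/K+K^2r^{-1/4})$.

*The term $D\circ\Phi$ on a core.* In the coordinates $(h,\sigma)$, the measure $\chi_z\rho p\,d\theta\,d\sigma$ has a density of $C^1$ norm $O(1)$, supported in $|h|\le CK$. The pair $(v'',\sigma'')$ is an invertible affine function of $(\log a'',\log|b''|)$. So, for the main term in (3.6), the Jacobian of $(h,\sigma)\mapsto(v'',\sigma'')$ is a fixed nonzero multiple of $(\log|\Psi_2/\Psi_1|)'$.

On each interval of (A1),

$$\frac{\Psi_2}{\Psi_1}=-k_z\frac{h\,\nu_z(h)}{1+h^2-\nu_z(h)}$$

agrees with a nonzero rational function that vanishes at infinity, and is therefore not constant. The numerator of its derivative is thus a nonzero polynomial in $h$ of bounded degree. Its coefficients are continuous in $\beta\in[0,\bar\beta]$, so the largest of them is bounded away from zero in modulus.

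Use a smooth cut-off to discard all $h$ within $2/K$ of zero, of the endpoints of the intervals, and of the real parts of the roots of these polynomials. This costs $O(1/K)$. Within $1/K$ of the remaining set, $\Psi_1$ and $|\Psi_2|$ are at least $K^{-C}$. By Lemma 2.4, so is $|(\log|\Psi_2/\Psi_1|)'|$.

If $\epsilon$ is small, (3.6) now shows that the true map $(h,\sigma)\mapsto(v'',\sigma'')$ has Jacobian at least $K^{-C}$ in modulus there. Its first and second derivatives are at most $K^C$. Take a partition of unity subordinate to at most $K^C$ squares of side $K^{-C}$, on each of which this map is a diffeomorphism.

The image measure is then a sum of at most $K^C$ densities, each with $C^1$ norm at most $K^C$ and support of diameter at most one. On these supports both $v$ and $\sigma$ equal $\log r+O(\log K)$. Lemma 3.5(ii), applied at the scale of each support, bounds the total by $K^Cr^{-1/4}$. Altogether,

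$$\Sigma_1=O\bigl(1/K+K^Cr^{-1/4}\log r\bigr).$$

*The term $\Sigma_2$.* Outside the cores, fix $\theta$ and apply Lemma 2.3 to $\sigma\mapsto\sigma''$. An outer piece contributes $O(1/r)$. A dyadic piece contributes $O(r\delta\eta^2)=O(1/(r\delta))$, and these terms sum to $O(1/K)$.

On a core, discard $|h|\le1/K$ at a cost $O(1/K)$. For the other $h$, (3.6) gives $\sigma''=\sigma-J(h)+O(K^C/r)$, where $J=J^\beta$ for $z=0$ and $J=J^0$ otherwise. Applying Lemma 2.3 for fixed $h$, we find that the core contributes

$$\frac{m_z}\pi\iint\chi_z\,p(\sigma)\bigl[W(\sigma-J(h))-W(\sigma)\bigr]d\sigma\,dh+O(1/K+K^C/r).$$

As a function of $(h,\sigma)$, $\chi_z$ equals one for $|h|\le K/C$ and has a bounded $\sigma$-derivative. Moving the translation from $W$ to $(1-\chi_z)p$ shows that replacing $\chi_z$ by one costs at most $C\int_{|h|\ge K/C}J\,dh=O(1/K)$.

Since $m_0=1$ and $m_{u_*}+m_{-u_*}=1$, the three main terms add up to $2\int W\mathcal G_kp\,d\sigma$. For small $\epsilon$, all errors are $O(r^{-\epsilon})$. □

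**Theorem 3.1** *Consider Algorithm 3.1 for a parabolic problem, with $\beta_n\in[0,1]$ and $\beta_n\to\beta_\infty$. More generally, consider any iteration* (3.1) *satisfying* (A1)–(A3). *Let $x_1=RX$, where the random vector $X\in H_1$ has a density. Then, as $R\to\infty$,*

$$\Bigl(X,\frac N{\sqrt R}\Bigr)\ \Longrightarrow\ \Bigl(X,\sqrt{2(1+\beta_1)\,\bar a(X)_+}\;I\Bigr),$$

*where $I$ is independent of $X$ and has the law determined by* (2.1) *and* (3.10).

*Proof* Put $L=\sqrt R$ and $U_L(\tau,s)=W_{\lfloor\tau L/2\rfloor}(s+\log L)$. Let $U$ be a weak-$*$ limit of $U_L$ in $L^\infty(\mathbb R^2)$ along some sequence $L\to\infty$. Then $0\le U\le1$.

*Step 1: the limit equation.* Let $\varphi\in C_c^\infty(\mathbb R)$. Multiply (3.11) by $\varphi(2k/L)/L$, sum by parts in $k$, and use $\int\mathcal G_kp=0$. This gives

$$\frac2L\sum_k\varphi\Bigl(\frac{2k}L\Bigr)\int(1-W_{k+1})\,\mathcal G_kp\,d\sigma=-\frac2L\sum_k\varphi_L(k)\int W_k\frac{e^\sigma}Lp\,d\sigma+O\bigl(e^{-\epsilon\sigma_1}\|p\|_{C^2}\bigr). \tag{3.12}$$

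Here $\varphi_L(k)=(\kappa\varphi+\varphi')(2k/L)+O(1/L)$, and each sum has $O(L)$ nonzero terms.

Apply (3.12) to $p(\cdot-\log L)$ for a fixed $p\in C_c^2$. Since $\mathcal G_kp\to\mathcal Gp$ in $L^1$ as $|k|\to\infty$, we obtain

$$\iint(1-U)\,\varphi(\tau)\,\mathcal Gp(s)\,d\tau\,ds=-\iint U\,(\kappa\varphi+\varphi')(\tau)\,e^sp(s)\,d\tau\,ds. \tag{3.13}$$

*Step 2: the behaviour as $s\to-\infty$.* Let $\psi$ be smooth, zero on $(-\infty,0]$, one on $[1,\infty)$ and strictly increasing in between. Then $\mathcal G_k\psi$ is nonnegative, bounded in $L^1$ and zero on $[1,\infty)$.

Fix $s_0$ and $\varphi\ge0$. In (3.12) take

$$p=\psi(\cdot-\sigma_1)-\psi(\cdot-s_0-\log L),\qquad\sigma_1=\tfrac13\log L.$$

By Lemma 3.2, $1-W_k\le Ce^{2\sigma}/L\le CL^{-1/3}$ for $\sigma\le\sigma_1+1$. So the first part of $p$ contributes $o(1)$ to the left side. The right side has modulus at most $C_\varphi e^{s_0}+o(1)$. Therefore

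$$\iint(1-U)\,\varphi(\tau)\,\mathcal G\psi(s-s_0)\,d\tau\,ds\le C_\varphi e^{s_0}.$$

The function $\mathcal G\psi$ is continuous and positive on $(0,1)$. Integrating in $s_0$ shows that $(1-U)\varphi$ is integrable on every half-plane $\{s\le\text{const}\}$.

Hence (3.13) extends to every $p\in C^2$ that vanishes near $+\infty$ and has $p,p'$ bounded. To see this, apply it to $\psi(\cdot+n)p$ and let $n\to\infty$, using dominated convergence.

*Step 3: identification of $U$.* For $g\in C_c^\infty(\mathbb R)$ take $p(s)=\mathbb E\int_0^\infty g(s+\xi_\tau)\,d\tau$. The expected time that $\xi$ spends in an interval of length one is uniformly bounded. So $p$ is admissible in Step 2, and $\mathcal Gp=-g$ by Dynkin's formula.

Put

$$V_\varphi(s)=\int U(\tau,s)\varphi(\tau)\,d\tau,\qquad\mathcal RV(s)=\mathbb E\int_0^\infty e^{s-\xi_\tau}V(s-\xi_\tau)\,d\tau.$$

As $g$ is arbitrary, (3.13) becomes

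$$V_\varphi=\int\varphi\,d\tau-\mathcal RV_{\kappa\varphi+\varphi'}\qquad\text{a.e.} \tag{3.14}$$

By approximation, (3.14) holds for all Schwartz functions $\varphi$. The operator $\mathcal R$ is positive, and $\mathcal R^j1=e^{js}/(\Lambda(1)\cdots\Lambda(j))$.

Suppose that the Fourier transform of $\varphi$ is supported in $[-B,B]$. Bernstein's inequality gives $\|(\kappa+\partial_\tau)^j\varphi\|_1\le(\kappa+B)^j\|\varphi\|_1$. After $j$ iterations of (3.14), the remainder is at most $(\kappa+B)^j\|\varphi\|_1\mathcal R^j1$. It tends to zero because $\Lambda(j)\to\infty$. By (2.1),

$$V_\varphi(s)=\Bigl(\int\varphi\Bigr)\sum_{j\ge0}\frac{(-\kappa e^s)^j}{\Lambda(1)\cdots\Lambda(j)}=\Bigl(\int\varphi\Bigr)\,\mathbb E\exp(-\kappa e^sI).$$

Such $\varphi$ are dense in $L^1$. Hence $U(\tau,s)=\mathbb E\exp(-\kappa e^sI)$ a.e., and the whole family $U_L$ converges to this function.

*Step 4: return to the starting point.* For fixed $p\in C_c^2$, (3.11) gives

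$$\Bigl|\int e^sp(s)\,(W_k-W_{k+1})(s+\log L)\,ds\Bigr|\le C_p/L.$$

Compare $W_1$ with the average of $W_k$ over $1\le k\le\delta L$. Letting $L\to\infty$ and then $\delta\to0$ shows that $W_1(s+\log L)\to\mathbb E\exp(-\kappa e^sI)$ in the weak-$*$ sense.

For $a>0$ and $b\ne0$, the point $(Ra,Rb)$ has coordinates $\sigma=\log L+\log\sqrt{2a}$ and $v=\log L+\log(|b|/\sqrt{2a})$. So Lemma 3.5(ii) yields

$$\int w_1(Rx)\,g(x)\,dx\ \longrightarrow\ \int\mathbb E\exp\bigl(-\kappa\sqrt{2a_+}\,I\bigr)\,g(x)\,dx \tag{3.15}$$

for $g\in C_c^1(\{a>0,\ b\ne0\})$. Since $w_1$ is bounded and equals one on $\{a\le0\}$, (3.15) holds for all $g\in L^1(\mathbb R^2)$.

In the first step of the algorithm, $\ell_1=(\frac12+\beta_1)b_1^2+O(R)$. As a function of $(\bar a,\bar b)=(\bar a(X),\bar b(X))$,

$$\frac{x_2}R\ \longrightarrow\ \Bigl((1+\beta_1)\bar a,\ \bigl(1+\beta_1-(\tfrac12+\beta_1)\nu_\infty\bigr)\bar b\Bigr) \tag{3.16}$$

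in $C^1$ on compact subsets of $\{\bar b\ne0\}$. The limit map is linear and invertible. By Lemma 2.3 and $L^1$ approximation, the law of $x_2/R$ converges in total variation to the law of the right side. Thus (3.15) gives

$$\mathbb E\exp\bigl(-2\kappa M_1(x_2)/\sqrt R\bigr)\ \longrightarrow\ \mathbb E\exp\Bigl(-\kappa\sqrt{2(1+\beta_1)\bar a(X)_+}\,I\Bigr)$$

for every $\kappa>0$. By Lemma 3.2 we may replace $2M_1(x_2)$ by $N$.

The density of $X$ was arbitrary. Multiplying it by bounded positive continuous functions and normalizing gives the joint convergence. □

**Corollary 3.1** *Consider the subgradient projection method in case* (P1). *Let $x_1=RX$, where $X$ has a density and $\bar a(X)>0$ almost surely. Then*

$$\lim_{R\to\infty}\mathbb P\Bigl(N>s\sqrt{2\pi R\,\bar a(X)}\Bigr)=e^{-s^2},\qquad s\ge0.$$

*Proof* Here $\nu\equiv1$ and $\beta_n\equiv0$. Substitute $h=\tan x$ in (3.10) and integrate by parts:

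$$\Lambda(s)=\frac{2s}\pi\int_0^{\pi/2}\sin^sx\,dx=\frac2{\sqrt\pi}\,\frac{\Gamma((s+1)/2)}{\Gamma(s/2)}.$$

The product in (2.1) telescopes, and the duplication formula gives $\mathbb EI^j=\pi^{j/2}\Gamma(1+j/2)$. So $I^2/\pi$ is a standard exponential variable. □

**Theorem 3.2** *Let the iteration be as in Theorem 3.1, and let $\mathbb B$ be an open ball whose closure lies in $\{\bar a>0\}$. For all large $R$,*

$$C^{-1}R\le\max_{x_1\in R\mathbb B}N\le CR,\qquad\min_{x_1\in R\mathbb B}N\le C\log R.$$

*Proof* The bound $N\le CR$ follows from Lemma 3.2. Say that a curve *sweeps* an arc if, on some subcurve, $\theta$ stays in the arc and joins its endpoints. We first prove the following claim.

$(*)$ For each $\delta>0$ there is $m$ with this property. Let a curve sweep an arc of length $\delta$, with $a$ sufficiently large along it. Then some subcurve starts each of the next $m$ cycles at a fixed distance from $Z$, and its image after these cycles sweeps $\{|u|\le1\}$.

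By expansion, we can choose $m$ so that any composition of $m$ maps $F^\beta$ sends a subarc onto $\{|u|\le2\}$. These maps are uniformly Lipschitz in $\theta$ and send $Z\cup\{\infty\}$ to $\infty$. So the subarc and its first $m-1$ images stay at a fixed distance from $Z$. Lemma 3.4(a) now gives $(*)$.

Take a segment in $\mathbb B$ on which $\bar a$ is constant, while $\bar b$ is nonzero and not constant. By (3.16), the coordinate $v$ of $x_2$ equals $\log\sqrt R+O(1)$ on the corresponding curve. Its values at the two ends differ by at least a positive constant.

Iterate until $|u|$ first falls below a large constant $U_0$ somewhere on the curve. This takes $O(\log R)$ cycles. By Lemma 3.4(b), these cycles translate $v$ with total error $O(1/U_0+R^{-1/2}\log R)$. So the resulting curve sweeps an arc whose length is bounded below independently of $R$. By $(*)$, after $O(\log R)$ cycles in all, we have a curve that sweeps $\{|u|\le1\}$ and on which $a\asymp R$.

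This curve contains a point with $b=0$. From that point on, $b$ stays zero and each cycle multiplies $a$ by at most $1-\inf\nu$. Lemma 3.2 gives $N\le C\log R$ for the corresponding start.

Alternatively, apply $(*)$ repeatedly. At a fixed distance from $Z$, each cycle lowers $a$ by $O(1)$, by Lemma 3.4(a). So we can continue for $C^{-1}R$ cycles while keeping $a\asymp R$. Every start in the last subcurve has $N\ge C^{-1}R$. □

For comparison, we record that one ellipsoid removes these effects. This statement concerns the general problem (1.1).

**Proposition 3.1** *Suppose that $S\ne\emptyset$, that some $c_i$ is a quadratic with positive definite Hessian, and that $\limsup\beta_n<(1-\mu)/(1+\mu)$. Then Algorithm 3.1 satisfies $N\le C\log(2+\|x_1\|)$.*

*Proof* Fix $x^*\in S$ and put $d_k=\|x_{2k}-x^*\|$. Dropping nonpositive terms in [4, (3.13), (3.14), (3.18)] gives $\|x_{n+1}-x^*\|\le\|y_n-x^*\|$ for all $n$, and

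$$d_{k+1}^2\le d_k^2-C^{-1}\|x_{2k}-z_{2k}\|^2$$

for all $k\ge k_0$, where $k_0$ depends only on the parameters. In particular, $d_{k_0}\le C(1+\|x_1\|)$.

The gradients $\nabla f_n$ have a common Lipschitz constant, so $\inf\tau_n>0$ uniformly in the start. By convexity,

$$\|\nabla f_{2k}(x_{2k})\|\,d_k\ge f_{2k}(x_{2k})\ge C^{-1}E_{2k}.$$

Thus $d_{k+1}^2\le d_k^2-C^{-1}E_{2k}^2/d_k^2$ for $k\ge k_0$, as long as the algorithm has not stopped.

For large $d_k$, the quadratic constraint gives $E_{2k}\ge c_i(x_{2k})^2/(2\|\nabla c_i(x_{2k})\|^2)\ge C^{-1}d_k^2$. So $d_k$ decreases geometrically until it is below a constant. After that, every cycle with $E_{2k}\ge\varepsilon$ lowers $d_k^2$ by a fixed amount. □

## 4 Examples

We use the data of [4, Example 4.1]. The numerical values below come from (2.1) and (3.10); no simulation is involved.

Write $x=(x^{(1)},x^{(2)},x^{(3)})\in\mathbb R^3$. The sets $C_2$ and $Q_2$ are ellipsoids centred at the origin, and

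$$c_1(x)=x^{(1)}+(x^{(2)})^2+2x^{(3)},\qquad q_1(y)=(y^{(1)})^2+y^{(2)}-y^{(3)},\qquad A=\begin{pmatrix}2&-1&3\\4&2&5\\2&0&2\end{pmatrix}.$$

The parameters are $\gamma=2$, $l=0.5$, $\mu=0.95$ and $\beta_n=1/(n+1)$. The start is $x_1=RX$ with $X$ uniform on $[0,1]^3$. By conditioning, Theorem 3.1 also allows a random $x_0$ independent of $X$.

**Example 4.1** Keep all four sets. Then $0\in S$, and Proposition 3.1 gives $N=O(\log R)$. This is consistent with the stable counts reported in [4].

**Example 4.2** Keep only $C_1$, with weights $l_1=\lambda_1=1/2$. This is case (P1), with $a=\frac25(x^{(1)}+2x^{(3)})$, $b=2x^{(2)}/\sqrt5$ and $\nu\equiv1/4$. Since $\beta_1=1/2$ and $\beta_\infty=0$,

$$\frac N{\sqrt R}\ \Longrightarrow\ \sqrt{\tfrac65\bigl(X^{(1)}+2X^{(3)}\bigr)}\;I.$$

Here $\Lambda(2)=1/4$ and

$$\Lambda(1)=\frac\nu2+\frac{\nu^2}{16}+\frac{3\nu^3}{128}+\cdots\approx0.12933.$$

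So $I$ has mean about $7.73$ and standard deviation about $1.44$. This relative spread of about $19\%$ remains in the limit when $X$ is uniform on any ball inside the cube, however small. The limit does not depend on $\varepsilon$.

**Example 4.3** Keep only $Q_1$, with the same weights. Then $A^*e=(2,-1,3)$ and $A^*e'=(2,2,3)$. The numbers $\gamma l^m\lambda_1\|A^*e\|^2=14\cdot2^{-m}$ never equal $0.95$, so (P2) holds. We find $\bar a(x)=\frac{28}{39}(2x^{(1)}+13x^{(2)}+3x^{(3)})$, and hence

$$\frac N{\sqrt R}\ \Longrightarrow\ \sqrt{\tfrac{28}{13}\bigl(2X^{(1)}+13X^{(2)}+3X^{(3)}\bigr)}\;I.$$

In this case $I$ is determined by the nonconstant function $\nu$ from Lemma 3.1.

## 5 Conclusions

For a parabolic problem with inertial parameters converging in $[0,1]$, the iteration number of Algorithm 3.1 depends sensitively on the start. Within any dilated ball behind the vertex, it is $O(\log R)$ at best and of order $R$ at worst. For a random start it is of order $\sqrt R$, with an explicit nondegenerate limit law. The inertia and the line search affect this law through (3.10) and the factor $\sqrt{1+\beta_1}$, but they do not change the exponent.

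We have proved convergence in distribution, and not convergence of the moments of $N/\sqrt R$. Our arguments also do not cover several interacting parabolic sets, or paraboloids whose Hessian has rank greater than one.
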